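\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\dN}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hD}{\widehat{\mathcal{D}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kl}{\text{KL}}
\newcommand{\tv}{\text{TV}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\stab}{\text{stab}}
\newcommand{\errgen}{\text{err}_{gen}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Distribution-free Stability Bounds for Exact and Variational Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recent work bounds the generalization error of variational inference (VI) by its stability, the expected total variation distance between its outputs on two datasets that differ in one example. That analysis follows the optimizer and weakens as training continues. It leaves open whether the posterior being approximated is itself stable, and whether VI inherits this property at convergence. This paper studies both questions. For every prior and every data distribution, the exact posterior on $n$ examples has stability $O(\sqrt{L}\,(v/n)^{1/4}+\sqrt{v/n})$, where $L$ is its training log loss and $v$ is the VC dimension of the level sets of the likelihood. The log loss need not be bounded, smooth or convex, and the rate is optimal for $L\ge\sqrt{v/n}$. For logistic regression in $d$ dimensions we determine, up to logarithmic factors, what each Gaussian approximation retains. Moment matching retains the optimal rate $(d/n)^{1/4}$. Full-covariance VI retains it when the features are polynomially bounded, but with unrestricted features a single draw can reveal the training set. Mean-field VI is unstable at all large sample sizes, even with two bounded features.
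\end{abstract}

\section{Introduction}
Variational inference (VI) replaces the Bayesian posterior with the closest member of a tractable family, usually a Gaussian. \citet{WK}, building on \citet{Li}, bound its generalization error by the expected total variation (TV) distance between the distributions learned on neighboring datasets. They control this distance by following stochastic gradient descent step by step, assuming a preset lower bound on the variances. The resulting bound grows with the number of steps, so it says little about the solution that the optimizer is approaching.

This paper asks about that solution and about its target. \emph{Is Bayes' rule stable in this sense, and does the variational approximation preserve its stability?} In a regular model, one example out of $n$ moves the posterior by about $\sqrt{d/n}$ in TV distance when $n$ is large. However, both the constant and the meaning of ``large'' depend on the data distribution. A guarantee for all distributions may seem out of reach, since one example can have an arbitrarily large log loss. Even in one-dimensional logistic regression, the KL divergence from the posterior to the best PAC-Bayes prior can be arbitrarily large.

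We show that such a guarantee holds. Bayes' rule turns a finite VC dimension into stability, whatever the prior is, and the only other quantity in the bound is the training loss. The result therefore covers Bayesian neural networks. The worst-case exponent is $1/4$ and not $1/2$, already for logistic regression with two bounded features.

We then compare three Gaussian approximations in logistic regression. The table gives the worst-case stability over data distributions, for $2\le d\le n$ and a standard Gaussian prior, where $\tilde\Theta$ hides powers of $\log n$.
\begin{center}
\begin{tabular}{lcc}
\hline
 & features of norm $n^{O(1)}$ & arbitrary features\\
\hline
exact posterior & $\tilde\Theta((d/n)^{1/4})$ & $\tilde\Theta((d/n)^{1/4})$\\
moment matching & $\tilde\Theta((d/n)^{1/4})$ & $\tilde\Theta((d/n)^{1/4})$\\
full-covariance VI & $\tilde\Theta((d/n)^{1/4})$ & $1-o(1)$\\
mean-field VI & $\Theta(1)$ & $1-o(1)$\\
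\hline
\end{tabular}
\end{center}
The bound for full-covariance VI needs no variance floor, and it depends on $d$ even though the family has order $d^2$ parameters.

In summary, the paper contributes an optimal stability bound for exact posteriors, nearly optimal bounds for two Gaussian approximations, and constructions showing two different ways in which VI loses the stability of its target.

\section{Related Work}
One line of work studies posterior sampling under worst-case changes of the data. \citet{Wang15} assume a bounded log likelihood. For logistic regression with feature norm $A$ and prior variance $\tau^2$, the recent analysis of \citet{ZhouLiu} bounds R\'enyi divergences by a multiple of $A^2\tau^2$. Bounds for Gibbs posteriors, such as those of \citet{Raginsky16}, are small when the inverse temperature is much less than $n$. None of these tends to zero with $n$ for the untempered posterior with a fixed prior. \citet{DaganFeldman} obtain stable learners for all VC classes, but with algorithms designed for this purpose.

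The closest starting point for our upper bound is the identity between the generalization error of a Gibbs posterior and a symmetrized KL divergence \citep{Aminian}. If the log loss is uniformly bounded, this type of identity, Pinsker's inequality and uniform convergence already give the exponent $1/4$. That argument fails for general logistic regression, where the test log loss can be infinite. We replace the uniform bound by the training loss at the cost of a constant factor, and we prove that the exponent cannot be improved. Our lower bound for logistic regression uses the nearly linear part of the loss, as do the lower bounds of \citet{HKL} for stochastic optimization.

For VI, \citet{Sheng} prove Wasserstein stability of the mean-field solution under perturbations of a strongly log-concave target. This does not give TV stability when the variances shrink. \citet{Katsevich} bound the error of Gaussian VI under regularity conditions on the posterior. Our analysis differentiates the variational optimum with respect to the weights of the examples, which is the linear response method of \citet{Giordano}. The additional step is a comparison between the Hessian of the objective and the Fisher metric that does not depend on the dimension. Our mean-field example relies on the familiar underestimation of variances by factorized approximations \citep{Turner}.

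\section{Preliminaries}
Let $S=(z_1,\dots,z_{n-1},z)$ and $\bar S=(z_1,\dots,z_{n-1},\bar z)$, where all $n+1$ examples are drawn independently from $\D$. We write $\hD$ for the empirical distribution of $S$, and $\D f$, $\hD f$ for averages of $f$. We consider algorithms that map $S$ to a distribution $Q_S$ over parameters and ignore the order of the examples. The letters $C,c$ denote positive absolute constants that may change between lines.

\begin{definition}
The stability of an algorithm is $\stab=\E_{S,\bar S}[\tv(Q_S,Q_{\bar S})]$.
\end{definition}
For any evaluation loss $\loss(w,z)\in[0,1]$, exchanging $z$ and $\bar z$ shows that the expected gap between test and training loss satisfies
\begin{align}\label{eq:gen}
\errgen=\E_{S,\bar S}\big[\E_{Q_{\bar S}}\loss(w,z)-\E_{Q_S}\loss(w,z)\big]\le\stab .
\end{align}
This is the form of Bayes stability used by \citet{WK}. Stability also measures how well an observer who knows the other examples can distinguish $z$ from $\bar z$ using one draw of $w$.

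Given a prior $p$ and a negative log likelihood $\ell(w,z)\in[0,\infty)$, the \emph{exact posterior} is $Q_S(dw)\propto p(dw)\exp(-\sum_{z'\in S}\ell(w,z'))$. Tempered posteriors are included by rescaling $\ell$. Its training loss is $L=\E_S\E_{w\sim Q_S}[\hD\ell(w,\cdot)]$.

\begin{assumption}[Finite dimension]\label{as:vc}
The sets $\{z:\ell(w,z)>t\}$, over all $w$ and $t$, form a class $\mathcal C$ of VC dimension at most $v$, where $1\le v\le n$. The usual measurability conditions hold.
\end{assumption}
For $\rho\in(0,1/2]$, let
\[
\alpha_\rho=\sup_{I\in\mathcal C}\frac{|\hD(I)-\D(I)|}{\hD(I)+\D(I)+\rho}.
\]
\citet{LLS} prove that $\Pr(\alpha_\rho>\alpha)\le\delta$ whenever $n\ge C(v\log\frac1\rho+\log\frac1\delta)/(\alpha^2\rho)$. Integrating the tail gives
\begin{align}\label{eq:lls}
\E[\alpha_\rho^2]\le\frac{Cv\log(1/\rho)}{n\rho}.
\end{align}

In \emph{logistic regression} we absorb the label into the features, so that $z=yx\in\R^d$. The prior is $p=\dN(0,I)$ and the loss is $\ell(z^\top w)$, where $\ell(t)=\log(1+e^{-t})$. We write $\phi(t)=1/(1+e^{-t})$, so that $\ell'(t)=-\phi(-t)$ and $0<\ell''\le1/4$. \emph{Full-covariance VI} outputs $Q_\theta=\dN(m,B^2)$, where $\theta=(m,B)$, with $B$ symmetric positive definite, minimizes the negative evidence lower bound
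\begin{align}\label{eq:elbo}
J_S(\theta)=\sum_{z'\in S}F(\theta,z')+\kl(Q_\theta,p),\qquad F(\theta,z)=\E_{Q_\theta}[\ell(z^\top w)].
\end{align}
This function is smooth and strongly convex and it diverges as $B$ becomes singular, so the minimizer exists and is unique. \emph{Mean-field VI} restricts $B$ to be diagonal. \emph{Moment matching} outputs the Gaussian with the mean and covariance of the exact posterior. Throughout, $\xi\sim\dN(0,I)$ and $\zeta\sim\dN(0,1)$.

Finally, for $\beta>0$ let $\psi_\beta(t)=\text{sign}(t)\log(1+|t|/\beta)$. Within distance $\beta+|x|$ of $x$, its derivative is at least $1/(2\beta+2|x|)$. Since it is increasing,
\begin{align}\label{eq:psi}
|\psi_\beta(x)-\psi_\beta(x')|\ge\frac12\min\left\{\frac{|x-x'|}{\beta+|x|},\,1\right\}\qquad\text{for all }x,x'.
\end{align}

\section{Stability Bounds through Loss Differences}
Replacing $z$ by $\bar z$ can only increase the loss on $z$ relative to the loss on $\bar z$. We first bound the TV distance by the size of this increase. Because the change has a known sign, we can measure it after a monotone transformation that compresses large losses. Its expectation is then a difference between training and test performance, which uniform convergence controls.

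\subsection{The Exact Posterior}
Draw $W\sim Q_S$, and let $X=\ell(W,z)$ and $\bar X=\ell(W,\bar z)$ be its losses on a training example and on a test example.

\begin{lemma}\label{lem:exact}
Let $0<\beta\le U$. Let $\psi$ equal $\psi_\beta$ on $[-3U,3U]$, extended continuously by constants outside this interval, and let $\gamma=\E[\psi(\bar X-X)]$. Then $\gamma\ge0$, and the exact posterior satisfies
\[
\stab\le\Pr(|X-\bar X|>U)+\sqrt{\gamma\,\E\big[\beta+\min\{|X-\bar X|,U\}\big]}+2\gamma .
\]
\end{lemma}
\begin{proof}
Fix $S,\bar S$. Let $\Delta(w)=\ell(w,z)-\ell(w,\bar z)$ and $M=(Q_S+Q_{\bar S})/2$. Bayes' rule gives $dQ_S/dQ_{\bar S}=e^{a-\Delta}$ for a constant $a$. Therefore, with $\tau=\tanh((\Delta-a)/2)$,
\begin{align}\label{eq:tanh}
dQ_{\bar S}-dQ_S=2\tau\,dM,\qquad \tv(Q_S,Q_{\bar S})=\E_M|\tau| .
\end{align}
Let $Y=\tau\cdot(\psi(\Delta)-\psi(a))\ge0$. Since $\E_M\tau=0$, we have $\E_MY=\frac12(\E_{Q_{\bar S}}\psi(\Delta)-\E_{Q_S}\psi(\Delta))$.

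If $|x|\le U$, all points within distance $\beta+|x|$ of $x$ lie in $[-3U,3U]$, so \eqref{eq:psi} also holds for $\psi$. Using $|\Delta-a|\ge2|\tau|$, on the event $|\Delta|\le U$ we get $Y\ge\min\{\tau^2/(\beta+|\Delta|),|\tau|/2\}$, and hence
\[
|\tau|\le\sqrt{(\beta+|\Delta|)Y}+2Y .
\]
Outside this event we use $|\tau|\le1$. Now average over $S,\bar S$. Under $Q_S$ the variable $\Delta$ has the law of $X-\bar X$. Under $Q_{\bar S}$ it has the law of $\bar X-X$, as is seen by exchanging $z$ and $\bar z$. Since $\psi$ is odd, $\E\,\E_MY=\gamma$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

The next step bounds $\gamma$. An additive VC bound would lose a logarithmic factor from the range of $\psi$. We avoid this by using \eqref{eq:lls} at a different scale for each size of the loss.

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{as:vc}, for every prior and every distribution $\D$, the exact posterior satisfies
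\[
\stab\le C\sqrt L\left(\frac vn\right)^{1/4}+C\sqrt{\frac vn}.
\]
\end{theorem}
\begin{proof}
Assume $L<\infty$. Let $\eps=\sqrt{v/n}$, and apply Lemma~\ref{lem:exact} with $\beta=L+\eps$ and $U=\beta/\eps$. Define the tails $\hat T(t)=\hD\{\ell(W,\cdot)>t\}$ and $T(t)=\D\{\ell(W,\cdot)>t\}$. For every $\rho$ we have $\sup_t|\hat T(t)-T(t)|\le3\alpha_\rho$. Markov's inequality and \eqref{eq:lls} with $\rho=1/2$ give
\begin{align}\label{eq:tails}
\Pr(X>t)=\E\hat T(t)\le L/t,\qquad \Pr(\bar X>t)=\E T(t)\le\Pr(X>t)+C\eps .
\end{align}
Since $|X-\bar X|\le\max\{X,\bar X\}$, it follows that
\[
\Pr(|X-\bar X|>U)\le C\eps,\qquad \E\min\{|X-\bar X|,U\}\le2L+C\eps U\le C\beta .
\]
It remains to prove $\gamma\le C\eps$, because the lemma then gives $\stab\le C\eps+C\sqrt{\beta\eps}$. We have
\[
\gamma=\int_0^{3U}\frac{\Gamma(u)}{\beta+u}\,du,\qquad \Gamma(u)=\Pr(X<\bar X-u)-\Pr(X>\bar X+u).
\]
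By symmetry, we may replace $z$ in the definition of $X$ by a uniformly chosen member of $S$. Given $(S,W)$, the variables $X$ and $\bar X$ are then independent, with tails $\hat T$ and $T$. Replacing $X$ by a conditionally independent copy of $\bar X$ would make the two probabilities in $\Gamma(u)$ equal. This replacement changes the first conditional probability by at most $3\alpha_\rho T(u)$, because the event requires $\bar X>u$. It changes the second by at most
\[
\sup_{t\ge u}|\hat T(t)-T(t)|\le\alpha_\rho\big(\hat T(u)+T(u)+\rho\big).
\]
Thus $|\Gamma(u)|\le\E[\alpha_\rho(\hat T(u)+4T(u)+\rho)]$.

Let $q=\beta/(\beta+u)$, which is at least $\eps/4$ for $u\le3U$. By \eqref{eq:tails}, $\hat T(u)$ and $T(u)$ have means at most $Cq$. They lie in $[0,1]$, so their second moments are also at most $Cq$. Taking $\rho=\sqrt q/2$ and applying Cauchy--Schwarz with \eqref{eq:lls} gives $|\Gamma(u)|\le C\eps\,q^{1/4}\sqrt{\log(4/q)}$. Since $du/(\beta+u)=-dq/q$,
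\[
\gamma\le C\eps\int_0^1q^{-3/4}\sqrt{\log(4/q)}\,dq\le C\eps .\qedhere
\]
\end{proof}

For a ReLU network with $k$ parameters, $h$ layers and a logistic output, the threshold $t$ can be absorbed in the output bias separately for each label. Hence $v=O(kh\log k)$ \citep{Bartlett}, and the theorem applies with any prior on the weights. The bound depends on the data through $L$, and it improves to $\sqrt{v/n}$ when the posterior fits the training set closely. In logistic regression $L$ is always bounded.

\begin{corollary}\label{cor:logistic}
In logistic regression, the exact posterior satisfies $\stab\le C(d/n)^{1/4}$ for every distribution $\D$ on $\R^d$.
\end{corollary}
\begin{proof}
Assume $d<n$. The level sets are halfspaces, so we can take $v=d+1$. The posterior density is proportional to $e^{-V}$, where $V(w)=\sum_{z'\in S}\ell(z'^\top w)+\|w\|^2/2$. Convexity and integration by parts give $\E_{Q_S}V\le V(0)+\E_{Q_S}[w^\top\nabla V]=n\log2+d$. Hence $L\le2$.
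\end{proof}

\subsection{Gaussian Approximations}
Identity \eqref{eq:tanh} is special to Bayes' rule. The following lemma takes its place for full-covariance VI. Let $\theta,\bar\theta$ be the minimizers of $J_S,J_{\bar S}$, and let $\Delta(\cdot)=F(\cdot,z)-F(\cdot,\bar z)$.

\begin{lemma}\label{lem:vi}
Suppose all examples have norm at most $A$, where $A\ge1$, and let $K=5+4\log(nA^2)$. Then $\theta$ lies in $\Theta=\{(m,B):\|m\|\le nA,\ 0\prec B\preceq I\}$, and
\[
\tv(Q_\theta,Q_{\bar\theta})^2\le\frac K4\big(\Delta(\bar\theta)-\Delta(\theta)\big).
\]
\end{lemma}
\begin{proof}
For $\lambda\in[0,1]$ let $\theta_\lambda=(m,B)$ minimize $J_\lambda=J_S-\lambda\Delta$. This objective gives the $n+1$ examples $z_i$ nonnegative weights $\pi_i$ that sum to $n$. Stationarity in $m$ gives $m=\sum_i\pi_iz_i\E[\phi(-z_i^\top w)]$, so $\|m\|\le nA$. By the implicit function theorem, $\theta_\lambda$ is smooth in $\lambda$ and $\nabla^2J_\lambda\,\dot\theta_\lambda=\nabla\Delta$. Hence
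\begin{align}\label{eq:response}
\frac d{d\lambda}\Delta(\theta_\lambda)=\dot\theta_\lambda^\top\,\nabla^2J_\lambda(\theta_\lambda)\,\dot\theta_\lambda .
\end{align}

We show that the Fisher metric at $\theta_\lambda$ is at most $K$ times this Hessian. At a critical point, the comparison does not depend on the coordinates. We parameterize nearby Gaussians as the laws of $m+B(\xi+u+H\xi)$, with $u\in\R^d$ and $H$ symmetric. The Fisher metric is then $\|u\|^2+2\|H\|_F^2$. Up to a constant, the objective is $\E V(\xi+u+H\xi)-\log\det(I+H)$, where
\[
V(x)=\sum_i\pi_i\,\ell(z_i^\top m+b_i^\top x)+\tfrac12\|m+Bx\|^2,\qquad b_i=Bz_i .
\]
Write $\ell_i''=\ell''(z_i^\top m+b_i^\top\xi)$ and $\kappa_i=\E\ell_i''$. Stationarity in $H$ and Gaussian integration by parts give
\begin{align}\label{eq:stat}
\E\nabla^2V(\xi)=\sum_i\pi_i\kappa_ib_ib_i^\top+B^2=I .
\end{align}
In particular $B\preceq I$ and $\|b_i\|\le A$. The Hessian of the objective in the direction $(u,H)$ is
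\[
h+\|H\|_F^2,\qquad\text{where } h=\E[(u+H\xi)^\top\nabla^2V(\xi)(u+H\xi)].
\]

Let $r=\sqrt{2\log(nA^2)}$. For a unit vector $e$, splitting according to whether $|e^\top\xi|\le r$ gives $|\E[\ell_i''\,e^\top\xi]|\le r\kappa_i+1/(nA^2)=:\rho_i$. By \eqref{eq:stat}, $\sum_i\pi_i\rho_ib_ib_i^\top\preceq(r+1)I$. The prior does not contribute to the cross term, since $\E\xi=0$, so Cauchy--Schwarz yields
\[
\big|\E[u^\top\nabla^2V(\xi)H\xi]\big|\le\sum_i\pi_i\rho_i\,|b_i^\top u|\,\|Hb_i\|\le(r+1)\|u\|\,\|H\|_F .
\]
Another application of Cauchy--Schwarz, together with \eqref{eq:stat}, gives
\[
\|u\|\sqrt h\ge\E[u^\top\nabla^2V(\xi)(u+H\xi)]\ge\|u\|^2-(r+1)\|u\|\,\|H\|_F .
\]
Therefore $\|u\|^2+2\|H\|_F^2\le(3+(r+1)^2)(h+\|H\|_F^2)\le K(h+\|H\|_F^2)$, as required.

Finally, let $q_\lambda$ be the density of $Q_{\theta_\lambda}$. We have shown that $\int\dot q_\lambda^2/q_\lambda$ is at most $K$ times \eqref{eq:response}. The lemma follows from
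\[
4\,\tv(Q_\theta,Q_{\bar\theta})^2\le\int_0^1\Big(\int|\dot q_\lambda|\,dw\Big)^2d\lambda\le\int_0^1\!\!\int\frac{\dot q_\lambda^2}{q_\lambda}\,dw\,d\lambda .\qedhere
\]
\end{proof}

We also need uniform convergence over $\Theta$. Counting parameters would give a dependence on $d^2$. The next lemma, proved in Appendix~\ref{app:proofs}, avoids this by expressing the loss through averages of halfspace indicators.

\begin{lemma}\label{lem:uc}
Suppose $\|z\|\le A$ almost surely, $A\ge1$ and $d\le n$. Let $\Lambda=\log(enA)$ and
\[
\omega=\sup_{\theta\in\Theta}\ \sup_{\text{Lip}(h)\le1}\big|(\hD-\D)\,h\big(\log(1+F(\theta,\cdot))\big)\big| .
\]
Then $\E\omega\le C\Lambda^3\sqrt{d/n}$.
\end{lemma}

\begin{theorem}\label{thm:vi}
In logistic regression with $\|z\|\le A$ almost surely and $A\ge1$, full-covariance VI satisfies
\[
\stab\le C\log^3(enA)\left(\frac dn\right)^{1/4}.
\]
\end{theorem}
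\begin{proof}
We may assume $d\Lambda\le n$. Fix $S$ and write $F=F(\theta,\cdot)$. The Gaussian $\dN(0,A^{-2}I)$ has objective at most $2n+d\log A$, so $\hD F\le3$. Apply the definition of $\omega$ to the ramp that rises from $0$ at $\log(1+t)-1$ to $1$ at $\log(1+t)$. With Markov's inequality this gives, for $t\ge0$,
\begin{align}\label{eq:vitail}
\hD\{F>t\}\le\frac4{1+t},\qquad \D\{F>t\}\le\frac{4e}{1+t}+\omega .
\end{align}

Let $\chi(t)=\D\,\psi_1(F-t)$. Since $\psi_1$ is odd, $\D\chi(F)=0$. We claim that
\begin{align}\label{eq:chi}
|\hD\chi(F)|\le C\Lambda\omega .
\end{align}
We have $F\le1+2nA^2$, so $|\chi|\le C\Lambda$ on $[0,1+2nA^2]$, and we may assume $\omega<1$. By \eqref{eq:vitail},
\[
|\chi'(t)|=\D\Big[\frac1{1+|F-t|}\Big]\le\frac1{1+t/2}+\D\{F>t/2\}\le\frac C{1+t}+\omega .
\]
Thus $\tilde\chi(t)=\chi(\min\{t,1/\omega-1\})$ is a $C$-Lipschitz function of $\log(1+t)$, and $|(\hD-\D)\tilde\chi(F)|\le C\omega$. By \eqref{eq:vitail}, $\tilde\chi(F)$ and $\chi(F)$ differ with probability at most $C\omega$ under both distributions. This proves \eqref{eq:chi}.

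Now let $Y=\psi_1(\Delta(\bar\theta))-\psi_1(\Delta(\theta))$, which is nonnegative by Lemma~\ref{lem:vi}. That lemma and \eqref{eq:psi} imply
\[
\tv(Q_\theta,Q_{\bar\theta})\le\sqrt{K(1+|\Delta(\theta)|)\,Y},
\]
where in the case $Y\ge1/2$ the right side exceeds one. Exchanging $z$ and $\bar z$ shows that $\Delta(\bar\theta)$ has the law of $-\Delta(\theta)$. Let $\bar\omega=\Lambda^3\sqrt{d/n}$. By \eqref{eq:chi} and Lemma~\ref{lem:uc},
\[
\E Y=2\,\E\,\psi_1\big(F(\theta,\bar z)-F(\theta,z)\big)=2\,\E[\hD\chi(F)]\le C\Lambda\bar\omega .
\]
By \eqref{eq:vitail}, $\Pr(|\Delta(\theta)|>t)\le C/(1+t)+C\bar\omega$. For $U=1/\bar\omega\le\sqrt n$ we get $\Pr(|\Delta(\theta)|>U)\le C\bar\omega$ and $\E\min\{|\Delta(\theta)|,U\}\le C\Lambda$. Since $K\le C\Lambda$, Cauchy--Schwarz gives $\stab\le C\bar\omega+C\sqrt{\Lambda^3\bar\omega}\le C\Lambda^3(d/n)^{1/4}$.
\end{proof}

Theorem~\ref{thm:wall} below shows that some dependence on $A$ is necessary. The following corollary shows that this dependence comes from the variational objective, since another choice of Gaussian avoids it. Its proof, in Appendix~\ref{app:proofs}, is the only place where we use the recent preprint of \citet{BKL} on the Kannan--Lov\'asz--Simonovits conjecture.

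\begin{corollary}\label{cor:mm}
In logistic regression with $d\le n$, moment matching satisfies $\stab\le C(d/n)^{1/4}\log^2(en/d)$ for every distribution $\D$ on $\R^d$.
\end{corollary}

\subsection{Discussion: Comparison with PAC-Bayes Bounds}
PAC-Bayes bounds scale as $\sqrt{\kl(Q_S,P)/n}$, where $P$ does not depend on the sample. \citet{WK} give a logistic regression example in which this quantity diverges while their bound is zero. That example drops the KL term from the objective, and all of its data points have the same likelihood. Corollary~\ref{cor:logistic} gives a separation for the Bayesian posterior itself. Appendix~\ref{app:pacbayes} shows that for $d=1$ and any $n\ge2$, $\E\,\kl(Q_S,P)$ can be arbitrarily large even when $P$ is chosen with knowledge of $\D$. Nevertheless, $\errgen\le Cn^{-1/4}$ for every loss in $[0,1]$. The example is in the spirit of the limitations for thresholds proved by \citet{Bassily} and \citet{LivniMoran}.

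For VI with bounded features, the comparison favors PAC-Bayes. In both Gaussian families, stationarity gives $\|m\|\le nA$ and $(1+nA^2)^{-1}I\preceq B^2\preceq I$. The choice $P=\dN(0,n^2A^2I)$ then has $\kl(Q_S,P)\le Cd\log(enA)$, which gives a generalization bound of order $\sqrt{d/n}$ up to logarithms. Theorems~\ref{thm:lower} and~\ref{thm:mf} below therefore concern the sensitivity to individual examples, and do not imply overfitting. They limit what \eqref{eq:gen} can certify at convergence. Indeed, if the iterates of an optimizer converge in probability to the minimizer of \eqref{eq:elbo}, then the expected TV distance between two coupled runs converges to $\stab$.

\section{Illustration through Lower Bounds}
In this section we evaluate the bounds on four explicit distributions. The first two show that the rates are tight, and the other two separate VI from the exact posterior. The last two extend to larger $d$ by adding features that are always zero.

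\paragraph{The rate for general models.}
Theorem~\ref{thm:exact} is optimal in $n$, $v$ and $L$ jointly. The construction uses a linear loss, so that the data move the posterior without making it narrower.

\begin{theorem}\label{thm:tight}
Let $2\le v\le n$ and $L_0\ge\sqrt{v/n}$. There are a model satisfying Assumption~\ref{as:vc} with $0\le\ell\le L_0$, a prior and a distribution, for which the exact posterior has $\stab\ge c\min\{1,\sqrt{L_0}\,(v/n)^{1/4}\}$.
\end{theorem}
\begin{proof}
Let $k=\lfloor v/2\rfloor$, $\eps=\sqrt{k/n}$, $b=\min\{1,\sqrt{L_0\eps}/4\}$ and $h=L_0/(2b)\ge2$. The prior is $\dN(0,I)$ conditioned on the parameter space $[-h,h]^k$. The example $z=(j,y)$ is uniform on $\{1,\dots,k\}\times\{\pm1\}$, and $\ell(w,z)=L_0/2-byw_j$. There are at most $v$ possible examples, so Assumption~\ref{as:vc} holds.

Let $j$ be the index of $z$, and let $N_j$ be the sum of the labels with index $j$ in $S$. Under $Q_S$, the coordinate $w_j$ has law $\dN(bN_j,1)$ conditioned on $[-h,h]$. By Chebyshev's inequality, with probability at least $3/8$ we have both $\bar z\ne z$ and $|N_j|\le3/\eps$. Then $b|N_j|\le3h/8$, so $w_j$ has density at least $c$ on $[bN_j-1,bN_j+1]$. The log ratio of its densities under $Q_S$ and $Q_{\bar S}$ is affine, with slope at least $b$ in absolute value. It therefore has absolute value at least $b/2$ on half of this interval. Applying \eqref{eq:tanh} to the two marginals gives $\tv(Q_S,Q_{\bar S})\ge cb$.
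\end{proof}

\paragraph{The rate for logistic regression.}
The logistic loss is almost linear on badly misclassified examples. A small fraction of such examples is enough to reproduce the previous effect.

\begin{theorem}\label{thm:lower}
For $2\le d\le n$ and $n\ge C$, there is a distribution with $\|z\|\le\sqrt2$ on which the exact posterior, moment matching and full-covariance VI all have $\stab\ge c\,(d/n)^{1/4}/\log^{3/2}n$.
\end{theorem}
\begin{proof}
Let $Q$ be the exact posterior or the VI solution, and let $m$ be its mean. We use only the two properties
\begin{align}\label{eq:two}
m=\sum_{z'\in S}z'\,\E_Q\phi(-z'^\top w),\qquad \E_Qe^{u^\top(w-m)}\le e^{\|u\|^2/2}\quad\text{for all }u.
\end{align}
For VI these follow from the proof of Lemma~\ref{lem:vi}. For the exact posterior, the first is integration by parts. The second holds because a density $e^{-V}$ with $\nabla^2V\succeq I$ has covariance at most $I$ \citep{BL}, and this applies to every exponential tilt of $Q$.

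Index the coordinates by $0,\dots,k$, where $k=d-1$. Let $T=7+\log n$, $\pi=1/(200T)$ and $b=(k/n)^{1/4}$. With probability $1-\pi$ an example is $e_0/T$. Otherwise it is an outlier $-e_0+ybe_j$, with $(j,y)$ uniform on $\{1,\dots,k\}\times\{\pm1\}$. Consider the event that $z$ is an outlier with some index $j$, that $\bar z$ is not an outlier, and that both datasets have at most $n/(50T)+1$ outliers and satisfy $|N_j|\le3\sqrt{n/k}$. Here $N_j$ is the sum of the signs $y$ over outliers with index $j$. By the inequalities of Markov and Chebyshev, this event has probability at least $\pi(1-\pi)/2$. On this event, the next two paragraphs apply to either dataset.

First, $m_0>T$. Otherwise $Q(w_0\le2T)\ge3/4$, so $\E_Q\phi(-w_0/T)\ge\frac34\phi(-2)\ge\frac1{12}$. Then \eqref{eq:two} gives $m_0\ge n/(24T)-n/(50T)-1>T$, a contradiction.

Second, summing over the outliers with index $j$, \eqref{eq:two} gives
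\[
m_j=bN_j-b\sum_iy_i\,\E_Q\phi(z_i^\top w),\qquad 0\le\E_Q\phi(z_i^\top w)\le\E_Qe^{z_i^\top w}\le e^{1-T+y_ibm_j}.
\]
Multiply the equation by the sign of $m_j$. Only terms with $y_im_j<0$ then contribute positively, so $|m_j|\le b(|N_j|+ne^{1-T})$, and hence $b|m_j|\le4$. Substituting this back gives $|m_j-bN_j|\le bne^{5-T}\le b/4$.

The two datasets have values of $N_j$ that differ by one, so $b/2\le|m_j-\bar m_j|\le2$. This difference is at most the integral of the absolute difference between the two distribution functions of $w_j$. Their sub-Gaussian tails give
\[
b/2\le\big(2+2\sqrt{2\log n}\big)\tv(Q_S,Q_{\bar S})+2/n .
\]
So the TV distance is at least $cb/\sqrt{\log n}$ on an event of probability at least $c/\log n$. Moment matching has the same mean as the exact posterior and covariance at most $I$, so the last step applies to it as well.
\end{proof}

\paragraph{Mean-field VI with random labels.}
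In the next example the labels are fair coin flips, so the model is well specified with $w=0$. One direction is well determined by the data and the other is not. Mean-field VI assigns a small variance to both.

\begin{theorem}\label{thm:mf}
For $d=2$ and every $n\ge C$, there is a distribution with $\|z\|\le1$ on which mean-field VI has $\stab\ge c$.
\end{theorem}
\begin{proof}
Let $f_1=(1,-1)/\sqrt2$, $f_2=(1,1)/\sqrt2$ and $b=n^{-1/2}$. Let $z$ be uniform on $\{\pm f_1,\pm bf_2\}$. Let $k_1,k_2$ count the examples in the two directions, and let $N_1,N_2$ be the sums of their signs. Under a diagonal Gaussian, $f_1^\top w$ and $f_2^\top w$ have means $\mu_1,\mu_2$ and the same variance $s^2=(\sigma_1^2+\sigma_2^2)/2$. For given $s$, the KL term is smallest when $\sigma_1=\sigma_2=s$. With the odd function $\phi_0=\phi-\frac12$, stationarity in $\mu_1$, $\mu_2$ and $s$ gives
\begin{align}
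\mu_1+k_1\E\phi_0(\mu_1+s\zeta)&=N_1/2,\label{eq:mf1}\\
\mu_2+bk_2\E\phi_0(b\mu_2+bs\zeta)&=bN_2/2,\label{eq:mf2}\\
2+k_1\E\phi'(\mu_1+s\zeta)&\le2/s^2.\label{eq:mf3}
\end{align}
In particular $s\le1$. With probability $1/8-o(1)$, we have $z=-\bar z\in\{\pm bf_2\}$, $k_1\ge n/4$ and $|N_1|\le k_1/2$. We work on this event. The two terms on the left of \eqref{eq:mf1} have the same sign, so $|\E\phi_0(\mu_1+s\zeta)|\le1/4$, and hence $|\mu_1|\le C$. Then \eqref{eq:mf3} gives $s\le Cb$ for both datasets.

The right side of \eqref{eq:mf2} differs by $b$ between the datasets. The derivative of the left side in $\mu_2$ lies in $[1,5/4]$. Its derivative in $s$ is $b^3k_2s\,\E\phi''(b\mu_2+bs\zeta)$, which is at most $b/10$ in absolute value. Thus $|\mu_2-\bar\mu_2|\ge0.7b$. Two normal laws with this separation and with standard deviations at most $Cb$ are at TV distance at least $c$.
\end{proof}

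\paragraph{VI with unrestricted features.}
In one dimension the two variational families coincide, so the last failure is unrelated to factorization. A few very large features act as a hard constraint. The exact posterior is simply truncated by it, whereas a Gaussian must shrink in order to keep its tail away from the constraint. The proof is in Appendix~\ref{app:wall}.

\begin{theorem}\label{thm:wall}
For $d=1$ and every $n\ge2$, there are a finitely supported distribution and a loss $\loss\in\{0,1\}$ for which VI has
\[
\stab\ge\errgen\ge1-\frac{3+\log n}n .
\]
On the same distribution, the exact posterior has $\errgen\le Cn^{-1/4}$ for every loss in $[0,1]$.
\end{theorem}
The loss in this theorem is a membership test, and by Theorem~\ref{thm:vi} the features must be super-polynomially large. The role of the example is to rule out an analogue of Corollary~\ref{cor:logistic} for VI.

\section{Conclusion and Future Work}
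We have shown that the exact posterior is stable for every prior and data distribution, at an optimal rate determined by its training loss and a VC dimension. In logistic regression, full-covariance VI keeps this rate up to logarithms of the sample size and the feature norm, while mean-field VI does not become uniformly stable as the sample grows.

The results have several limitations. Theorem~\ref{thm:exact} is informative only when $n\gg v$, so it does not explain overparameterized networks. The variational results concern logistic regression and exact minimizers, and we have not determined the best power of the logarithm in Theorem~\ref{thm:vi}. It would be useful to know which structured covariance families satisfy the comparison in Lemma~\ref{lem:vi}, since such a family could preserve stability at a lower computational cost.

\begin{thebibliography}{99}
\bibitem[Aminian et~al.(2021)]{Aminian} G.~Aminian, Y.~Bu, L.~Toni, M.~Rodrigues, and G.~Wornell. An exact characterization of the generalization error for the Gibbs algorithm. In \emph{NeurIPS}, 2021.
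\bibitem[Bartlett et~al.(2019)]{Bartlett} P.~Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20, 2019.
\bibitem[Bassily et~al.(2018)]{Bassily} R.~Bassily, S.~Moran, I.~Nachum, J.~Shafer, and A.~Yehudayoff. Learners that use little information. In \emph{ALT}, 2018.
\bibitem[Bizeul et~al.(2026)]{BKL} P.~Bizeul, B.~Klartag, and J.~Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.
\bibitem[Brascamp and Lieb(1976)]{BL} H.~Brascamp and E.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22, 1976.
\bibitem[Carbery and Wright(2001)]{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters}, 8, 2001.
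\bibitem[Dagan and Feldman(2020)]{DaganFeldman} Y.~Dagan and V.~Feldman. PAC learning with stable and private predictions. In \emph{COLT}, 2020.
\bibitem[Giordano et~al.(2018)]{Giordano} R.~Giordano, T.~Broderick, and M.~Jordan. Covariances, robustness, and variational Bayes. \emph{JMLR}, 19, 2018.
\bibitem[Hazan et~al.(2014)]{HKL} E.~Hazan, T.~Koren, and K.~Levy. Logistic regression: Tight bounds for stochastic and online optimization. In \emph{COLT}, 2014.
\bibitem[Katsevich and Rigollet(2024)]{Katsevich} A.~Katsevich and P.~Rigollet. On the approximation accuracy of Gaussian variational inference. \emph{Annals of Statistics}, 52, 2024.
\bibitem[Li et~al.(2020)]{Li} J.~Li, X.~Luo, and M.~Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. In \emph{ICLR}, 2020.
\bibitem[Li et~al.(2001)]{LLS} Y.~Li, P.~Long, and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 62, 2001.
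\bibitem[Livni and Moran(2020)]{LivniMoran} R.~Livni and S.~Moran. A limitation of the PAC-Bayes framework. In \emph{NeurIPS}, 2020.
\bibitem[Raginsky et~al.(2016)]{Raginsky16} M.~Raginsky, A.~Rakhlin, M.~Tsao, Y.~Wu, and A.~Xu. Information-theoretic analysis of stability and bias of learning algorithms. In \emph{IEEE Information Theory Workshop}, 2016.
\bibitem[Sheng et~al.(2025)]{Sheng} S.~Sheng, B.~Wu, A.~Gonz\'alez-Sanz, and M.~Nutz. Stability of mean-field variational inference. arXiv:2506.07856, 2025.
\bibitem[Turner and Sahani(2011)]{Turner} R.~Turner and M.~Sahani. Two problems with variational expectation maximisation for time-series models. In \emph{Bayesian Time Series Models}. Cambridge University Press, 2011.
\bibitem[Wainwright(2019)]{Wainwright} M.~Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.
\bibitem[Wang et~al.(2015)]{Wang15} Y.-X.~Wang, S.~Fienberg, and A.~Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. In \emph{ICML}, 2015.
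\bibitem[Wei and Khardon(2025)]{WK} Y.~Wei and R.~Khardon. Stability-based generalization bounds for variational inference. arXiv:2502.12353, 2025.
\bibitem[Zhou and Liu(2026)]{ZhouLiu} R.~Zhou and F.~Liu. On inherent privacy of posterior sampling: A unified R\'enyi-divergence framework. arXiv:2610.19573, 2026.
\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{app:proofs}
For a fixed sample, let $\mathcal G(\mathcal F)=\E\sup_{f\in\mathcal F}\frac1n\sum_i\zeta_if(z_i)$, with independent standard normal $\zeta_i$. Let $N(\mathcal F,\eta)$ be the covering number in $L^2(\hD)$. We use the following standard facts \citep[Chapters 4 and 5]{Wainwright}.
\begin{itemize}
\item[(a)] Over affine halfspaces $I\subseteq\R^d$, $\E\sup_I|\frac1n\sum_i\zeta_i\mathbf 1_I(z_i)|\le C\sqrt{d/n}$.
\item[(b)] If $G(x,y)$ is $R$-Lipschitz, then $\mathcal G(\{G(x_\theta,y_\theta)\})\le R\,(\mathcal G(\{x_\theta\})+\mathcal G(\{y_\theta\}))$. This follows from the Sudakov--Fernique inequality.
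\item[(c)] $\log N(\mathcal F,\eta)\le Cn\,\mathcal G(\mathcal F)^2/\eta^2$ (Sudakov minoration).
\item[(d)] The $1$-Lipschitz functions on $[0,R]$ that vanish at $0$ have a uniform $\eta$-cover of log size at most $CR/\eta$.
\item[(e)] If $|f|\le R$ for all $f\in\mathcal F$, then $\E\sup_f|(\hD-\D)f|\le C/n+Cn^{-1/2}\,\E\int_{1/n}^R\sqrt{\log 2N(\mathcal F,\eta)}\,d\eta$ (symmetrization and Dudley's bound).
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:uc}]
Write $F(\theta,z)=f(\mu,s)=\E\ell(\mu+s\zeta)$, where $\mu=z^\top m$ and $s=\|Bz\|$. Both $|\mu|$ and $s$ are at most $M=nA^2$. The partial derivatives satisfy $|f_\mu|,|f_s|\le1$. Integrating by parts and splitting at $\zeta^2=C\Lambda$ gives
\[
0\le sf_s=\E[\ell(\mu+s\zeta)(\zeta^2-1)]\le C\Lambda f+1,
\]
where we used $\ell(\mu+s\zeta)\le1+M+M|\zeta|$ on the tail. Also $\mu f_\mu+sf_s=\E[t\ell'(t)]$ for $t=\mu+s\zeta$, and $|t\ell'(t)|\le1+\ell(t)$. Together these give
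\begin{align}\label{eq:lip}
(1+|\mu|)|f_\mu|+(1+s)|f_s|\le C\Lambda(1+f).
\end{align}

Change coordinates to $x=\psi_1(\mu)$ and $y=\E\log(1+s|\zeta|)$. Then $dx/d\mu=1/(1+|\mu|)$ and $dy/ds\ge\Pr(|\zeta|\ge1)/(1+s)$. By \eqref{eq:lip}, $\log(1+f)$ is a $C\Lambda$-Lipschitz function of $(x,y)$ on the rectangle corresponding to $|\mu|,s\le M$. As functions of $z$, both coordinates are combinations of halfspace indicators:
\[
x_\theta(z)=\int_0^M\frac{\mathbf 1\{z^\top m>t\}-\mathbf 1\{z^\top m<-t\}}{1+t}\,dt,\qquad
y_\theta(z)=\E_\xi\int_0^{A\|\xi\|}\frac{\mathbf 1\{|z^\top B\xi|>t\}}{1+t}\,dt .
\]
Each combination has total weight at most $C\Lambda$. By (a) and (b), the class $\{\log(1+F(\theta,\cdot))\}$ has Gaussian complexity at most $C\Lambda^2\sqrt{d/n}$. Its functions take values in $[0,C\Lambda]$, and we may assume $h(0)=0$ in the definition of $\omega$. By (c) and (d), the class of compositions with $h$ has $\log N(\eta)\le C\Lambda^4d/\eta^2$ for $\eta\le C\Lambda$. Now (e) gives $\E\omega\le C\Lambda^3\sqrt{d/n}$.
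\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mm}]
Let $P,P'$ be log-concave densities at TV distance $\delta$. We show that their moment-matched Gaussians are at TV distance at most $Cg(\delta)$, where $g(\delta)=\delta\log^2(e^2/\delta)$. Since $g$ is increasing and concave on $[0,1]$, the result then follows from Corollary~\ref{cor:logistic} and Jensen's inequality.

We use two results. If $P$ is log-concave with mean $0$ and covariance $I$, then $\text{Var}_P(q)\le C\,\E_P\|\nabla q\|^2$ for smooth $q$ \citep[Theorem 1.1]{BKL}. Under any log-concave law, a nonzero polynomial $q$ of degree at most two satisfies $\Pr(|q|\le\eta\|q\|_1)\le C\sqrt\eta$ and $\|q\|_k\le Ck^2\|q\|_1$ for $k\ge1$ \citep{CW}.

By affine invariance, assume that $P$ has mean $0$ and covariance $I$. We may also assume $0<\delta\le c$. Let $q(x)=u^\top x+x^\top Hx-\text{tr}\,H$, with $H$ symmetric and $\|u\|,\|H\|_F\le1$. Then $\E_Pq=0$ and $\E_Pq^2\le C$. So $|q|\le C$ with probability at least $3/4$ under $P$, and at least $1/2$ under $P'$. It follows that $\|q\|_k\le Ck^2$ under both laws. H\"older's inequality with $k=\log(1/\delta)$ gives
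\[
|\E_{P'}q|\le\int|q|\,|dP-dP'|\le Ck^2\delta^{1-1/k}\le Cg(\delta).
\]
Hence the mean and covariance of $P'$ satisfy $\|m'\|+\|\Sigma'-I\|_F\le Cg(\delta)$. The KL divergence between the two Gaussians is then at most $Cg(\delta)^2$, and Pinsker's inequality completes the proof.
\end{proof}

\section{A Scenario where VI Memorizes the Data}\label{app:wall}
\begin{proof}[Proof of Theorem~\ref{thm:wall}]
Let $N=n^2$ and $\pi=(\log n)/n$. An example equals $A$ with probability $\pi$, and is otherwise uniform on $\{-b_1,\dots,-b_N\}$. We first choose the $b_j$ and then let $A\to\infty$.

For a vector of counts $k=(k_1,\dots,k_N)$ with sum at most $n$, let $x_k$ minimize
\[
\Phi_k(x)=\sum_jk_j\,\ell(-b_jx)+x^2/2-\log x,\qquad x>0 .
\]
It is the unique positive solution of $\sum_jk_jb_j\phi(b_jx)+x=1/x$, and it is real analytic in $b\in\R^N$ by the implicit function theorem. If $k_j\ne k_j'$, then $x_k\ne x_{k'}$ at $b=e_j$. So $x_k-x_{k'}$ vanishes only on a null set. We can therefore fix distinct $b_j>0$ for which all the $x_k$ are distinct.

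Consider a dataset with counts $k$ and with $k_0\ge1$ copies of $A$. We claim that its VI solution $\dN(m,\sigma^2)$ satisfies $m\to x_k$ and $\sigma\to0$ as $A\to\infty$. Up to an additive constant, the objective is
\[
J=k_0\,\E\ell(Aw)+\sum_jk_j\,\E\ell(-b_jw)+\frac{m^2+\sigma^2}2-\log\sigma .
\]
Let $R=\sqrt{2\log A}$. For fixed $\eta>0$, try $m=x_k$ and $\sigma=x_k/((1+\eta)R)$. Since $\ell(t)\le\max\{-t,0\}+e^{-|t|}$,
\[
\E\ell(Aw)\le A\sigma e^{-(1+\eta)^2R^2/2}+\frac1{A\sigma}\to0 .
\]
As $\eta$ is arbitrary, $\min J\le\log R+\Phi_k(x_k)+o(1)$.

At the minimizer $\sigma\le1$, so every term of $J$ is nonnegative and at most $\log R+O(1)$. The last term gives $1/\sigma=O(R)$. The first is at least $A\sigma\Pr(\zeta>m/\sigma+1)$, so this probability is at most $e^{-(1-o(1))R^2/2}$. Hence $m/\sigma\ge(1-o(1))R$. Using this in the last term, and Jensen's inequality in the second, gives $\min J\ge\log R+\Phi_k(m)-o(1)$. Thus $\Phi_k(m)\le\Phi_k(x_k)+o(1)$. Strong convexity gives $m\to x_k$, and then $\sigma\to0$.

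Let $\hat k(w)$ be the count vector whose $x_k$ is nearest to $w$. Set $\loss(w,z)=1$ if $z=-b_j$ for some $j$ with $\hat k_j(w)=0$, and $\loss(w,z)=0$ otherwise. Every $w$ has test loss at least $(1-\pi)(1-n/N)$. The sample contains $A$ with probability at least $1-1/n$, so the expected training loss is at most $1/n+o(1)$. For large $A$ we get $\errgen\ge1-\pi-3/n$. The remaining statements follow from \eqref{eq:gen} and Corollary~\ref{cor:logistic}.
\end{proof}

\section{A Stable Posterior with No Good PAC-Bayes Prior}\label{app:pacbayes}
Consider logistic regression with $d=1$ and $n\ge2$. Fix $N>n$, and let $z$ be uniform on $\{\pm A^j:1\le j\le N\}$. Let $j_+$ and $j_-$ be the largest exponents among the positive and the negative examples, with value $0$ if there are none, and let $j_*=\min\{j_+,j_-\}$.

The unnormalized posterior density $e^{-w^2/2}\prod_i\phi(z_iw)$ is at most $2\exp(-A^{j_*}|w|)$. It is at least $e^{-1/2}\phi(-1)^n$ on an interval of length $A^{-j_*}$ with one endpoint at $0$. So for $W\sim Q_S$, the density of $A^{j_*}W$ is at most $C_ne^{-|t|}$, where $C_n$ depends only on $n$. As $A\to\infty$, the integer nearest to $-\log_A|W|$ therefore equals $j_*$ with probability tending to one.

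The law of $j_*$ does not depend on $A$. It is nonzero with probability at least $1/2$, and each nonzero value has probability at most $n/N$, so its entropy is at least $\frac12\log(N/n)$. By Fano's inequality,
\[
\inf_P\E\,\kl(Q_S,P)=I(S;W)\ge\tfrac12\log(N/n)-o(1)\qquad\text{as }A\to\infty .
\]
This is unbounded in $N$, while the stability bound of Corollary~\ref{cor:logistic} depends on neither $N$ nor $A$.

\end{document}
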